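# Noisy Dual Principal Component Pursuit: The Exact Order of the Subspace Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a $d$-dimensional subspace of $\mathbb R^D$ from $N$ inliers and $M$ outliers by minimizing a sum of distances over the Grassmannian. At noise level $\sigma$, the existing bound on the error of a global solution is of order at least $\sqrt{d\sigma}$, whatever the sample size. We determine the true error in the random spherical model. For every $d\ge D/2$ and every $\sigma>0$, the largest principal angle is bounded above and below by constant multiples of $\sigma\sqrt{1+\sigma^2}\sqrt{D(N+M)}/N$, provided that $N\ge C(1+\sigma^2)\sqrt{D(N+M)}$. No logarithm and no factor of the codimension appears. We also find the exact asymptotic constant of the mean squared angle. For fixed codimension and non-vanishing noise, we show that no estimator can weaken the condition on $N$ by more than a constant factor.

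## 1. Introduction

Data that follow a linear model are usually corrupted in two ways. Some points are unrelated to the model, and the others satisfy it only approximately. A theory of robust subspace recovery should say how these two effects combine in the error of an estimator.

DPCP (Tsakiris & Vidal, 2018) is intended for subspaces $\mathcal S\subset\mathbb R^D$ of high relative dimension. Given unit vectors $x_1,\dots,x_L$ with $L=N+M$, and the codimension $c=D-d$, its holistic form estimates $\mathcal S^\perp$ by solving

$$\min_{B\in\mathbb R^{D\times c},\ B^\top B=I}\ f(B):=\sum_{j=1}^L\|B^\top x_j\|.\tag{1}$$

The main theorem of Ding, Zhu, Vidal and Robinson (2021, Theorem 4) bounds the angle between $\mathcal S^\perp$ and any global solution of (1). It assumes $\sigma<1$ and $M=O(N^2/(cdD\log^2D))$. Its bound is at least a constant times $\sqrt{d\sigma}$. It is therefore informative only for $\sigma=O(1/d)$, and it does not show that more data reduce the error to zero.

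**Contributions.** In the same model and the same metric, we prove that for $d\ge D/2$

$$\sin\theta_c^*\ \asymp\ \sigma\sqrt{1+\sigma^2}\,\frac{\sqrt{D(N+M)}}{N}$$

whenever $N\ge C(1+\sigma^2)\sqrt{D(N+M)}$ (Theorem 2). Thus DPCP is consistent at every noise level, and its error is linear in small $\sigma$. For bounded $\sigma$, the admissible number of outliers grows by a factor of order $cd\log^2D$. We also give a first-order expansion of the global solutions for every $d$ (Theorem 1), an exact asymptotic constant (Corollary 1), and a converse for arbitrary estimators (Proposition 1).

## 2. Related Work

The objective in (1) is the least absolute deviations energy. Lerman & Zhang (2014) proved near recovery by its global minimizer for small noise and large samples. Lerman et al. (2015) bounded the error of a convex relaxation in terms of the total inlier residual. Lerman & Maunu (2018) and Maunu et al. (2019) gave near-recovery guarantees for non-convex algorithms. The recent results on reweighted least squares (Lerman et al., 2025) and Tyler's estimator (Lerman & Zhang, 2026) concern noiseless inliers. Cherapanamjeri et al. (2017) handle Gaussian noise with another estimator and a small fraction of outliers.

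For DPCP, Zhu et al. (2018) first showed that quadratically many outliers are tolerated. Ding et al. (2019) added noise for a single normal vector, and Ding et al. (2021), the closest work, treated (1). We know of no earlier matching bounds for the noisy problem. Our rate has a convex precedent: with inlier fraction $\alpha$, Huber regression attains squared error of order $D/(\alpha^2L)$ (d'Orsi et al., 2021).

Several of our tools are borrowed. Theorem 1 is an expansion in the tradition of Bahadur (1966) and Pollard (1991). The reduction to codimension one uses the classical Gaussian embedding of $\ell_2$ into $L_1$. We smooth small residuals in the manner of Huber, as Lerman & Maunu (2018) do. Lemma 3 adapts leave-one-out analysis (El Karoui et al., 2013; Chen et al., 2021) to a data-dependent set of points.

## 3. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb O(D,c)$ for the feasible set of (1). The letter $C$ denotes a positive universal constant that may change between occurrences, and $\asymp$ means equality up to such constants. Set $\operatorname{sign}(y)=y/\|y\|$ and $\operatorname{sign}(0)=0$.

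**Definition 1.** The principal angles $\theta_1\le\dots\le\theta_c$ of $B\in\mathbb O(D,c)$ are those between $\operatorname{Span}(B)$ and $\mathcal S^\perp$. Their sines are the singular values of $P_{\mathcal S}B$, where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. We call $\theta_c$ the *subspace angle*.

Choose coordinates in which $\mathcal S=\mathbb R^d\times\{0\}$. By polar decomposition, every $c$-dimensional subspace has a basis

$$B_A=\begin{bmatrix}A\\ (I-A^\top A)^{1/2}\end{bmatrix},\qquad A\in\mathbb R^{d\times c},\quad\|A\|\le1.$$

Here $B_0$ spans $\mathcal S^\perp$, $\|A\|_F^2=\sum_i\sin^2\theta_i$, and $\|B_A-B_0\|_F\le\sqrt2\|A\|_F$.

## 4. Global Optimality Analysis

We first control the sum of the squared angles (Section 4.1), and then the largest angle (Section 4.2). All proofs are in the appendix. The model is that of Ding et al. (2021), without the restriction $\sigma<1$.

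**Definition 2 (Random spherical model).** All points are independent. The $M$ outliers are uniform on the unit sphere. Each of the $N$ inliers is the normalized sum of independent draws from $\mathcal N(0,P_{\mathcal S}/d)$ and $\mathcal N(0,\sigma^2I/D)$, where $\sigma>0$.

Put $\tau^2=\sigma^2d/(D+\sigma^2d)$. Let $\tau_j=\tau$ for inliers and $\tau_j=1$ for outliers. With independent $g_j\sim\mathcal N(0,I_D)$, the model reads

$$x_j=T_jg_j/\|T_jg_j\|,\qquad T_j=P_{\mathcal S}+\tau_jP_{\mathcal S^\perp}.$$

For a confidence parameter $K\ge D$, define

$$\kappa=(1+\sigma^2)\frac{\sqrt{KL}}N,\qquad \mu=\frac{N}{(1+\sigma^2)\tau\sqrt{cd}},\qquad \eta=\sqrt{KL/d}=\kappa\mu\tau\sqrt c.\tag{2}$$

We will use $\kappa\ge\sqrt{K/L}$ and

$$(1+\sigma^2)(1-\tau^2)=(d+\tau^2c)/d\in[1,D/d].\tag{3}$$

### 4.1. Arbitrary Relative Dimension

**Geometric quantities.** The inliers determine a curvature

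$$h=\frac{\mathbb E\chi_c}{c}\cdot\frac{1-\tau^2}{\tau}\cdot\mathbb E\big(\chi^2_{d+2}+\tau^2\chi^2_{c+1}\big)^{-1/2},$$

where the chi-square variables are independent. Sampling error is measured by the centered subgradient

$$\mathcal D(B)=\sum_j\Big(x_j\operatorname{sign}(B^\top x_j)^\top-\mathbb E\big[x_j\operatorname{sign}(B^\top x_j)^\top\big]\Big),\qquad B\in\mathbb R^{D\times c}.$$

Let $G$ be the upper $d\times c$ block of $\mathcal D(B_0)$, and let $F=\mathbb Ef$.

**Lemma 1.** *On $\mathbb O(D,c)$, $F$ is a function of $s_i=\sin^2\theta_i$. This function extends to $[0,1]^c$ and satisfies*

$$\frac{Nh}2\Big(1+\frac{3\sum_ks_k}{\tau^2c}\Big)^{-1/2}\le\frac{\partial F}{\partial s_i}\le\frac{Nh}2.$$

*Moreover, $\mu/3\le Nh\le\mu D/d$.*

**Lemma 2.** *Let $\sqrt{K/L}\le\epsilon\le1/2$. With probability at least $1-e^{-4K}$,*

$$\sup_B\|\mathcal D(B)\|_F\le C\eta,\qquad\|\mathcal D(B_0)\|\le C\eta/\sqrt c,$$

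$$\sup_{\|B-B_0\|_F\le\epsilon\tau\sqrt c}\|\mathcal D(B)-\mathcal D(B_0)\|_F\le C\epsilon^{1/10}\eta.$$

By Lemma 1, noise changes the curvature of $F$ but does not move its minimizer. By Lemma 2, $f-F$ is nearly linear around $B_0$. Together they locate every global solution.

**Theorem 1.** *There is a universal $\kappa_0>0$ with the following property. Let $1\le d<D$ and $\kappa\le\kappa_0$. With probability at least $1-e^{-4K}$, every global solution $B_{A^*}$ of (1) satisfies*

$$\|A^*\|_F\le C\tau\kappa\sqrt c,\qquad\Big\|A^*+\frac{G}{Nh}\Big\|_F\le C\kappa^{1/20}\,\tau\kappa\sqrt c.$$

Since $\tau\sqrt c\le\sigma\sqrt d$, this already replaces $\sqrt{d\sigma}$ by $\kappa\sigma\sqrt d$ in every dimension. As a bound on the subspace angle, however, it loses a factor $\sqrt c$.

### 4.2. High Relative Dimension

From now on $K=D$ and $c\le d$. To remove the factor $\sqrt c$, we must exclude solutions whose error lies in a few directions. The obstacle is that $f$ gives unbounded weight to points that a solution almost interpolates.

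**Geometric quantities.** With $\delta=1/10$, define the normalized residuals and the set of small residuals by

$$r_j(B)=\frac{\|B^\top T_jg_j\|}{\tau_j\sqrt c},\qquad J(B)=\{j:r_j(B)<\delta\}.$$

**Lemma 3.** *There are universal $c_0,\kappa_0>0$ with the following property. Suppose $c_0<c\le d$, $\kappa\le\kappa_0$ and $L\le c^6D$. With probability at least $1-e^{-3D}$, every global solution $B^*$ satisfies*

$$|J(B^*)|\cdot\Big\|\sum_{j\in J(B^*)}x_jx_j^\top\Big\|\le CL/c.$$

For larger samples, cancellation controls the small residuals instead. The two arguments give our main result.

**Theorem 2.** *There is a universal $\kappa_0>0$ with the following property. Let $D/2\le d<D$ and $\sigma>0$, and suppose*

$$(1+\sigma^2)\sqrt{D(N+M)}\le\kappa_0N.\tag{4}$$

*Put $\varepsilon=\sigma\sqrt{1+\sigma^2}\sqrt{D(N+M)}/N$. With probability at least $1-e^{-D}$, every global solution of (1) satisfies*

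$$\sin\theta_c^*\le C\varepsilon.$$

*With probability at least $1-Ce^{-D/C}$, every global solution also satisfies*

$$\sin\theta^*_c\ge\Big(\frac1c\sum_i\sin^2\theta_i^*\Big)^{1/2}\ge\varepsilon/C.$$

For $\sigma\le1$, condition (4) asks only for $N\ge CD$ and $M\le N^2/(CD)$. Within this range, the outliers multiply the error by a factor of order $\sqrt{1+M/N}$. The two bounds also imply that a constant fraction of the angles have the same order as the largest one.

**Corollary 1.** *Let $D\to\infty$ with $d\ge D/2$ and $\kappa\to0$; the other parameters may vary freely. Uniformly over global solutions,*

$$\frac1c\sum_i\sin^2\theta^*_i=(1+o_{\mathbb P}(1))\,\frac{c}{(\mathbb E\chi_c)^2}\,\frac{\tau^2}{(1-\tau^2)^2}\,\frac d{N^2}\Big(N+\frac{d+\tau^2c}DM\Big).$$

For a hyperplane, the right side is asymptotic to $\frac\pi2\varepsilon^2$.

## 5. A Converse for Arbitrary Estimators

When the codimension is fixed and the noise does not vanish, a condition of the form (4) is necessary for any method.

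**Proposition 1.** *Fix $c$ and $\sigma_0>0$. There is $\kappa_1=\kappa_1(c,\sigma_0)$ with the following property. Suppose $D\ge\max\{C,2c\}$, $\sigma\ge\sigma_0$ and $\kappa\ge\kappa_1$, and let the points be given in uniformly random order. Then for every estimator there is a subspace $\mathcal S$ for which $\sin\theta_c\ge1/3$ with probability at least $1/2$.*

In this regime, DPCP therefore succeeds with the smallest possible number of inliers, up to a constant factor.

## 6. Conclusions

We determined the order of the subspace angle of noisy DPCP under (4), for all $d\ge D/2$ and all noise levels. For $d<D/2$, we do not claim that Theorem 1 is sharp. The lower bound in Theorem 2 concerns DPCP, and other estimators may be more accurate. Our results describe global solutions. Showing that the Riemannian subgradient method attains the same rate is left for future work.

## Appendix A. Concentration Bounds

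We use nets, Bernstein's inequality and Talagrand's convex concentration inequality (Vershynin, 2018), as well as symmetrization and contraction (Ledoux & Talagrand, 1991). We also need three further facts. In the first two, $Z$ is the supremum, over a class of functions, of the absolute centered sum of $n$ i.i.d. observations.

- **(T1)** If the functions are bounded by $b$ and have variance at most $\varsigma^2$, then $Z\le2\mathbb EZ+C(\varsigma\sqrt{nt}+bt)$ with probability at least $1-e^{-t}$ (Bousquet, 2002).
- **(T2)** Let $\Phi$ be a class bounded by $2$ whose subgraphs have VC dimension at most $V$. Let $a$ be a fixed function with $|a|\le b$, $b\ge1$ and $\mathbb Ea^2\le C$. If $\sup_\Phi\mathbb Ea^2\phi^2\le\varsigma^2\le C$, then the class $a\Phi$ satisfies
$$\mathbb EZ\le C\varsigma\sqrt{nV\log(2+1/\varsigma)}+CVb\log(2+1/\varsigma).$$
This is Chernozhukov et al. (2014, Corollary 5.1) combined with van der Vaart & Wellner (1996, Theorem 2.6.7).
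- **(T3)** Sets defined by a fixed Boolean combination of boundedly many polynomial inequalities, of bounded degree in $p$ real parameters, have VC dimension $O(p)$ (Goldberg & Jerrum, 1995).

Put $\xi_j=(1,g_j,\sqrt d\,x_j)\in\mathbb R^{2D+1}$ and $\Lambda_J=\|\sum_{j\in J}\xi_j\xi_j^\top\|$. Every unit marginal of $\xi_j$ has sub-Gaussian norm at most $C$. Indeed, $P_{\mathcal S}x_j$ and $P_{\mathcal S^\perp}x_j$ are obtained by shrinking $P_{\mathcal S}g_j/\|P_{\mathcal S}g_j\|$ and $P_{\mathcal S^\perp}g_j/\|g_j\|$, respectively.

**Lemma 4.** *Let $D\le K\le L$. Let $\sum^\circ$ denote a sum over one group (inliers or outliers) minus its expectation. Each statement below holds with probability at least $1-e^{-5K}$.*

*(a) For all nonempty $J$, $\Lambda_J\le C\big(K+|J|\log(eL/|J|)\big)$.*

*(b) Let $\Phi$ be as in (T2) with $V\le CK$, and suppose $\mathbb P(\phi(g)\ne0)\le q\le1$ for all $\phi\in\Phi$. Then*

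$$\sup_\Phi\Big\|\sum\nolimits^\circ\phi(g_j)\xi_j\Big\|\le C\sqrt{LK}\,(q+K/L)^{1/5}.$$

*(c) Let $\omega:\mathbb R\to[0,1]$ be $C$-Lipschitz. Then*

$$\sup_{\|Q\|_*\le3}\Big\|\sum\nolimits^\circ\omega(g_j^\top Qg_j)\,\xi_j\xi_j^\top\Big\|\le C\sqrt{LK}.$$

*Proof.* Take a $1/4$-net of the unit sphere of $\mathbb R^{2D+1}$ with at most $e^{7D}$ points. It suffices to treat one point $u$ with failure probability $e^{-12K}$. Set $a_j=u^\top\xi_j$ in (b), and $a_j=(u^\top\xi_j)^2$ otherwise. Part (a) follows from $\mathbb E\exp(\sum_Ja_j/C)\le2^{|J|}$ and a union bound over $J$.

For (b) and (c), let $\bar a_j=a_j\mathbf 1\{|a_j|\le b\}$ with $b=C\log(eL/K)$, chosen so that $\mathbb Ee^{|a_j-\bar a_j|/C}\le1+K/L$. Then $\sum_j|a_j-\bar a_j|\le CK$, both in expectation and with probability $1-e^{-13K}$. Replacing $a_j$ by $\bar a_j$ thus costs $CK$. We apply (T1) with $t=13K$ to the truncated process.

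In (b), Cauchy–Schwarz allows $\varsigma^2=C(q+K/L)^{1/2}$. By (T2), the total is at most $C\varsigma\sqrt{LK\log(2+1/\varsigma)}+CKb^2$, which implies the claim.

In (c), $\varsigma\le C$. Symmetrize, and apply contraction to the maps $t\mapsto\bar a_j(\omega(t/\bar a_j)-\omega(0))$, omitting terms with $\bar a_j=0$. With independent random signs $\epsilon_j$, this gives

$$\mathbb EZ\le C\sqrt L+C\,\mathbb E\Big\|\sum_j\epsilon_j\bar a_jg_jg_j^\top\Big\|.$$

For a unit vector $w$ and $k\ge2$, we have $\mathbb E|\bar a_j(w^\top g_j)^2|^k\le C^kk!\,b^{k-2}$. Bernstein's inequality and a net therefore bound the last expectation by $C(\sqrt{LD}+bD)$. Finally, $bK\le C\sqrt{LK}$. ∎

## Appendix B. Proofs for Section 4.1

**Proof of Lemma 1.** The outliers contribute a constant to $F$. For an inlier, use

$$\|y\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-t^2\|y\|^2/2}\,dt.\tag{5}$$

Tilting the law of $T_jg_j$ by this exponential gives a Gaussian with variance $1/(1+t^2)$ on $\mathcal S$ and $\tau^2/(1+\tau^2t^2)$ on $\mathcal S^\perp$. Hence, with $u$ uniform on the unit sphere of $\mathbb R^c$,

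$$\mathbb E\|B^\top x_j\|=\tau\,\mathbb E\chi_c\sqrt{\frac2\pi}\int_0^\infty\frac{\mathbb E\big(1+a_t\sum_ks_ku_k^2\big)^{1/2}}{(1+t^2)^{d/2}(1+\tau^2t^2)^{(c+1)/2}}\,dt,\qquad a_t=\frac{1-\tau^2}{\tau^2(1+t^2)}.$$

The derivative of the numerator in $s_i$ is

$$\frac{a_t}{2c}\,\mathbb E\Big[cu_i^2\Big(1+a_t\sum_ks_ku_k^2\Big)^{-1/2}\Big].$$

The expectation is at most $1$. We have $a_t\le\tau^{-2}$ and $c\,\mathbb Eu_i^2u_k^2\le3/c$. Jensen's inequality with density $cu_i^2$ thus bounds the expectation below by $(1+3\sum_ks_k/(\tau^2c))^{-1/2}$. By (5), the remaining factors integrate to $h/2$.

By (3),

$$\frac{N(1-\tau^2)}{\tau\sqrt{c(d+\tau^2c)}}\ge\mu.\tag{6}$$

By Jensen's inequality, the last factor in the definition of $h$ lies between $(3(d+\tau^2c))^{-1/2}$ and $d^{-1/2}$. Also $\sqrt{c/2}\le\mathbb E\chi_c\le\sqrt c$. The bounds on $Nh$ now follow from (3) and (6). ∎

**Proof of Lemma 2.** Let $e(b)$ be the centered sum of the vectors $x_j\operatorname{sign}(b^\top x_j)$. For $\gamma\sim\mathcal N(0,I_c)$ we have $\operatorname{sign}(y)=\sqrt{\pi/2}\,\mathbb E[\gamma\operatorname{sign}(\gamma^\top y)]$. Therefore

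$$\mathcal D(B)=\sqrt{\pi/2}\ \mathbb E_\gamma\big[e(B\gamma)\gamma^\top\big].$$

Bessel's inequality gives $\|\mathbb E[V\gamma^\top]\|_F^2\le\mathbb E\|V\|^2$ for any random vector $V$. By Lemma 4(b) and (T3), $\sup_b\|e(b)\|\le C\eta$. This proves the first bound.

For unit $u,v$, the variable $(u^\top x_j)\,v^\top\operatorname{sign}(B_0^\top x_j)$ has sub-exponential norm at most $C/\sqrt{cd}$. Bernstein's inequality and a net give the second bound with failure probability $e^{-5K}$.

Suppose $b'\neq0$ and $\|b-b'\|\le\sqrt\epsilon\,\tau\|b'\|$. Then $\|T_j(b-b')\|\le\sqrt\epsilon\|T_jb'\|$, so $b^\top x_j$ and $b'^\top x_j$ have different signs with probability at most $\sqrt\epsilon$. Lemma 4(b) gives $\|e(b)-e(b')\|\le C\epsilon^{1/10}\eta$ for all such pairs. If $\|B-B_0\|_F\le\epsilon\tau\sqrt c$, Markov's inequality shows that $(B\gamma,B_0\gamma)$ is such a pair except with $\gamma$-probability $\epsilon$. Bessel's inequality gives the third bound. The total failure probability is at most $5e^{-5K}\le e^{-4K}$. ∎

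**Proof of Theorem 1.** Work on the event of Lemma 2, with $\epsilon$ a sufficiently large constant multiple of $\kappa$. Integration along a segment gives

$$(f-F)(B_A)-(f-F)(B_0)=\int_0^1\big\langle\mathcal D(B_0+t(B_A-B_0)),\,B_A-B_0\big\rangle\,dt.\tag{7}$$

Optimality thus implies $F(B_{A^*})-F(B_0)\le C\eta\|A^*\|_F$. By Lemma 1 and (2),

$$\frac{\|A^*\|_F}{\sqrt{\tau^2c+3\|A^*\|_F^2}}\le C\kappa.$$

This is the first claim when $\kappa_0$ is small.

Let $\hat A=-G/(Nh)$. Lemma 2 gives $\|\hat A\|\le C\tau\kappa\le1$. So $\hat A$ and $A^*$ are both feasible and have Frobenius norm at most $\rho=C\tau\kappa\sqrt c$. For any such $A$, the lower block of $B_A-B_0$ has nuclear norm at most $\rho^2$. Lemmas 1 and 2 and (7) give

$$\Big|f(B_A)-f(B_0)-\frac{Nh}2\|A\|_F^2-\langle G,A\rangle\Big|\le C\Big(Nh\kappa^2\rho^2+\kappa^{1/10}\eta\rho+\frac{\eta\rho^2}{\sqrt c}\Big)\le C\kappa^{1/10}Nh\rho^2.$$

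Completing the square in $f(B_{A^*})\le f(B_{\hat A})$ yields $\|A^*-\hat A\|_F^2\le C\kappa^{1/10}\rho^2$. ∎

## Appendix C. Proofs for Section 4.2

Here $K=D$ and $c\le d$, so $\kappa\mu\tau\asymp\sqrt{L/c}$. In C.1 and C.2 we assume $c>c_0$. We choose $c_0$ large and then $\kappa_0$ small. Besides the event of Theorem 1, we use a bounded number of events, each failing with probability at most $e^{-5D}$. The symbols $\overline W$ and $\overline\Psi$ denote expectations computed at a fixed argument.

### C.1. A Smoothed Objective

Let

$$\mathcal B=\{B\in\mathbb O(D,c):\|P_{\mathcal S}B\|_F^2\le\kappa\tau^2c\}.$$

By Theorem 1, $\mathcal B$ contains all global solutions. The identity $B^\top T_j^2B=\tau_j^2I+(1-\tau_j^2)B^\top P_{\mathcal S}B$ has two consequences. First, $\|T_jB\|_F^2\le2\tau_j^2c$ on $\mathcal B$. So $r_j^2=g_j^\top Q_jg_j$, where $Q_j=T_jBB^\top T_j/(\tau_j^2c)$ satisfies $\|Q_j\|_*\le2$. Second, for fixed $B$ and $J$,

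$$\mathbb P\Big(\sum_{j\in J}r_j(B)^2\le4\delta^2|J|\Big)\le\mathbb P\big(\chi^2_{c|J|}\le4\delta^2c|J|\big)\le e^{-c|J|}.\tag{8}$$

Here we used $\mathbb P(\chi_n^2\le tn)\le(et)^{n/2}$.

Write $\|B^\top x_j\|=p_jr_j(B)$ with $p_j=\tau_j\sqrt c/\|T_jg_j\|$. Let $H(t)=\sqrt t$ for $t\ge\delta^2$, and $H(t)=(t+\delta^2)/(2\delta)$ otherwise. Define

$$f^\delta_{-J}=\sum_{j\notin J}p_jH(r_j^2),\qquad\Psi=f^\delta_{-\emptyset}-f=\sum_jp_j\frac{(\delta-r_j)_+^2}{2\delta}.$$

The Euclidean gradient of $f^\delta_{-J}$ is $W_{-J}(B)B$, where

$$W_{-J}(B)=\sum_{j\notin J}\frac{x_jg_j^\top T_j}{\tau_j\sqrt c\,\max\{r_j(B),\delta\}}$$

is symmetric. Put $\overline W=\mathbb EW_{-\emptyset}$.

Call $J$ *light* if $\Lambda_J\le C_1\sqrt{LD}$, where the universal constant $C_1$ is fixed in C.2. Apply Lemma 4(c) with $\omega(t)=\delta/\max\{\sqrt{t_+},\delta\}$, and bound the omitted terms using $\Lambda_J$. Since $\|T_jv\|/\tau_j\le1+\|P_{\mathcal S}v\|/\tau$ for unit $v$, we obtain

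$$\|(W_{-J}(B)-\overline W(B))v\|\le C\kappa\mu\,(\tau+\|P_{\mathcal S}v\|)\tag{9}$$

for all $B\in\mathcal B$, all light $J$ and all unit $v$.

**Removing the largest angle.** Let $B\in\mathcal B$ have subspace angle $\theta$. Choose its basis so that the first column is $v_\theta$, where $v_t=e\sin t+e'\cos t$. Here $e\in\mathcal S$ and $e'\in\mathcal S^\perp$ are unit vectors orthogonal to the other columns. Replacing $v_\theta$ by $v_t$, for $0\le t\le\theta$, gives a path $B(t)$ in $\mathcal B$. For a function $Y$, write $[Y]=Y(B(\theta))-Y(B(0))$.

The derivative of $f^\delta_{-J}$ along this path is $\dot v_t^\top W_{-J}v_t$. By (9), replacing $W_{-J}$ by $\overline W$ changes its integral by at most $C\kappa\mu(\tau+\theta)\theta$. The new integral is $[F]+[\overline\Psi]$, and Lemma 1 gives $[F]\ge\mu\theta^2/C$. Hence, for light $J$,

$$[f^\delta_{-J}]\ge[\overline\Psi]+\mu\theta^2/C-C\kappa\mu\tau\theta.\tag{10}$$

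For almost every $t$, the derivative of $\Psi$ is $-\sum_j(\dot v_t^\top x_j)\phi_j(g_j)$, where

$$\phi_j(g)=\frac{v_t^\top T_jg}{\|B(t)^\top T_jg\|}\Big(1-\frac{\|B(t)^\top T_jg\|}{\delta\tau_j\sqrt c}\Big)_+\tag{11}$$

and $0/0=0$. We have $|\phi_j|\le1$, and $\mathbb P(\phi_j\ne0)\le e^{-c}$ by (8). So if $L\le c^6D$, then

$$|[\overline\Psi]|\le C\theta Le^{-c/2}/\sqrt d\le C\theta\sqrt{L/c}.\tag{12}$$

### C.2. Proof of Lemma 3

It suffices to show $|J|\Lambda_J\le CLD/c$ for $J=J(B^*)$.

**The range $c^2D\le L\le c^6D$.** Let $k=\lceil c^{1/4}D\rceil$. Suppose some $J(B)$ contains a set $I$ of $k$ indices from one group. Let $V$ be an orthonormal basis for the range of $T_jB$ in that group. The singular values of $T_jB$ are at least $\tau_j$, so $\sum_I\|V^\top g_j\|^2\le\delta^2ck$.

Fix a Frobenius $1$-net of $\mathbb O(D,c)$ with at most $(3\sqrt c)^{cD}$ points. Lemma 4(a) gives $\Lambda_I\le Ck\log c\le\delta^2ck$. The net point $V'$ nearest to $V$ therefore satisfies $\sum_I\|V'^\top g_j\|^2\le4\delta^2ck$. Such a pair $(V',I)$ exists with probability at most

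$$(3\sqrt c)^{cD}(ec^6)^ke^{-ck}\le e^{-5D}.$$

Outside this event, $|J|<2k$. Then $|J|\Lambda_J\le Ck^2\log c\le CcD^2\le CLD/c$.

**The range $L\le c^2D$.** Apply Lemma 4(c) to a function equal to $1$ below $\delta^2$ and to $0$ above $4\delta^2$. By (8), every $B\in\mathcal B$ satisfies

$$\Lambda_{J(B)}\le C\sqrt{LD}+CLe^{-c/2}\le C_1\sqrt{LD}.$$

This fixes $C_1$ and shows that $J(B)$ is light.

For each deterministic set $J$, choose a minimizer $B^J$ of $f^\delta_{-J}$ over $\mathcal B$ as a measurable function of $(g_j)_{j\notin J}$. Steps 1 and 2 hold simultaneously for all light $J$.

*Step 1: a spectral gap at $B^J$.* By (10) and (12), the subspace angle of $B^J$ is at most $C\tau\kappa$. Thus $B^J$ is in the relative interior of $\mathcal B$. By stationarity, its span is invariant under $W:=W_{-J}(B^J)$.

We compute $\overline W$ at any fixed $B\in\mathcal B$ with subspace angle at most $\tau$. There $\|Q_j\|\le2/c$. Put $w_j=(\|T_jg_j\|\max\{r_j,\delta\})^{-1}$. Resample the component of $g_j$ along a unit vector $u$, obtaining $g_j'$ and $w_j'$. For symmetric $Q$,

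$$g_j^\top Qg_j-g_j'^\top Qg_j'=\big(u^\top(g_j-g_j')\big)\,u^\top Q(g_j+g_j')$$

has $L^4$ norm at most $C\|Q\|$. We apply this to $Q_j$ and to $T_j^2/D$.

The function $1/\max\{\sqrt t,\delta\}$ is bounded and Lipschitz, and $|s^{-1/2}-t^{-1/2}|\le|s-t|(s^{-3/2}+t^{-3/2})$. Moreover, $\|T_jg_j\|^2/D\ge\|P_{\mathcal S}g_j\|^2/D$ has a bounded negative sixth moment, because $d>c_0$ and $d\ge D/2$. Hölder's inequality gives $\|w_j-w_j'\|_{L^2}\le C/(c\sqrt D)$. Since $w_j'$ is independent of $u^\top g_j$ and $u$ is arbitrary,

$$\big\|\mathbb E[w_jg_jg_j^\top]-(\mathbb Ew_j)I\big\|\le C/(c\sqrt D).$$

Jensen's inequality and Cauchy–Schwarz give $\mathbb Ew_j\ge(3(d+\tau_j^2c))^{-1/2}$. Summing over $j$ and using (6), we find scalars $\alpha$ and $\beta\ge\mu/\sqrt3$ such that

$$\|\overline W(B)-\alpha I-\beta P_{\mathcal S}\|\le\frac{CL}{\tau c\sqrt{cD}}\le C\kappa\mu.$$

The last inequality uses $L\le c^2D$. Now take $B=B^J$ and use (9). The eigenvalues of $W$ on $\operatorname{Span}(B^J)^\perp$ exceed those on $\operatorname{Span}(B^J)$ by at least $\beta(1-C\kappa^2)-C\kappa\mu\ge\mu/2$.

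*Step 2: quadratic growth.* Let $B\in\mathcal B$, with its basis chosen so that $B^\top B^J\succeq0$. Write $B-B^J=\ell U$ with $\ell\ge0$ and $\|U\|_F=1$. We claim that

$$f^\delta_{-J}(B)-f^\delta_{-J}(B^J)\ge\mu\ell^2/10.\tag{13}$$

Assume $\ell>0$. The squared sines of the angles between the two spans sum to at least $\ell^2/2$. Step 1 therefore gives

$$\tfrac12\big\langle W,\ BB^\top-B^J(B^J)^\top\big\rangle\ge\mu\ell^2/8.\tag{14}$$

Since $H'(r^2)=1/(2\max\{r,\delta\})$, all $r,s\ge0$ satisfy

$$H(r^2)\ge H(s^2)+H'(s^2)(r^2-s^2)-C\min\{(r^2-s^2)^2,(r-s)^2\}.$$

Take $r=r_j(B)$ and $s=r_j(B^J)$, multiply by $p_j$, and sum over $j\notin J$. The linear terms sum to the left side of (14).

To bound the remainder, put

$$V=B+B^J,\qquad R_j=\frac{T_jUV^\top T_j}{\tau_j\sqrt c},\qquad\zeta_j=g_j^\top R_jg_j.$$

Then $\|R_j\|_*\le2\sqrt2$, $r^2-s^2=\ell\zeta_j/(\tau_j\sqrt c)$, and $|r-s|\le\ell\|U^\top T_jg_j\|/(\tau_j\sqrt c)$. Since $L\le D^3$, the chi-square bound gives $\min_j\|T_jg_j\|\ge\sqrt D/C$ with probability $1-e^{-5D}$. Using $\min\{a,b\}\le\min\{a,1\}(1+b)$, we bound the remainder by

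$$\frac{C\ell^2}{\tau\sqrt{cD}}\sum_{j=1}^L\min\{\zeta_j^2,1\}\big(1+\|U^\top T_jg_j\|^2\big).\tag{15}$$

Apply Lemma 4(c) with $\omega(t)=\min\{t^2,1\}$, and test against $\operatorname{diag}(1,T_jUU^\top T_j,0)$, which has trace at most $2$. By Gaussian moment bounds, the sum in (15) is at most

$$C\sqrt{LD}+C\sum_j\big((\operatorname{tr}R_j)^2+\|R_j\|_F^2\big).$$

We have $\operatorname{tr}(V^\top U)=0$, $\|V\|\le2$ and $\|P_{\mathcal S}V\|_F^2\le4\kappa\tau^2c$. Expanding $T_j^2=\tau_j^2I+(1-\tau_j^2)P_{\mathcal S}$ gives

$$(\operatorname{tr}R_j)^2+\|R_j\|_F^2\le4/c+8(1-\tau_j^2)\kappa.$$

Now $L/c\le\sqrt{LD}$, and $N(1-\tau^2)\kappa\le2\sqrt{LD}$ by (3). So (15) is at most $C\kappa\mu\ell^2$. Together with (14), this proves (13).

*Step 3: deleting the small residuals.* Let $B^*$ be a global solution and $J=J(B^*)$. Align $B^*$ with $B^J$ as in Step 2. Smoothing never decreases a term, and it leaves the terms of $f(B^*)$ outside $J$ unchanged. Therefore

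$$f^\delta_{-J}(B^*)+\sum_{j\in J}\|(B^*)^\top x_j\|=f(B^*)\le f(B^J)\le f^\delta_{-J}(B^J)+\sum_{j\in J}\|(B^J)^\top x_j\|.$$

With $\ell=\|B^*-B^J\|_F$, inequality (13) and Cauchy–Schwarz give $\mu\ell^2/10\le\ell\sqrt{|J|\Lambda_J/d}$. Since $J$ is light,

$$\Big(\sum_{j\in J}\big(r_j(B^J)-r_j(B^*)\big)^2\Big)^{1/2}\le\frac{\ell\sqrt{2\Lambda_J}}{\tau\sqrt c}\le\frac{C\Lambda_J\sqrt{|J|}}{\mu\tau\sqrt{cd}}\le C\kappa\sqrt{|J|}.$$

It follows that $\sum_{j\in J}r_j(B^J)^2\le4\delta^2|J|$.

For each deterministic $J$, the matrix $B^J$ is independent of $(g_j)_{j\in J}$. By (8), the last inequality holds for that $J$ with probability at most $e^{-c|J|}$. The probability that it holds for some $J$ with $|J|\ge12D/c$ is at most

$$\sum_{k\ge12D/c}(eL/k)^ke^{-ck}\le\sum_{k\ge12D/c}(c^3e^{-c})^k\le e^{-5D}.$$

Outside this event, $|J(B^*)|<12D/c$. Lemma 4(a) then gives $\Lambda_J\le CD$, so $|J|\Lambda_J\le CD^2/c\le CLD/c$. ∎

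### C.3. Proof of Theorem 2 and Corollary 1

For $d\ge D/2$ we have $\tau\kappa\asymp\varepsilon$.

**Upper bound.** If $c\le c_0$, Theorem 1 suffices. Otherwise, apply (10) with $J=\emptyset$ to a global solution with subspace angle $\theta$. Since $[f]\le0$,

$$\mu\theta^2/C\le C\kappa\mu\tau\theta+[\Psi-\overline\Psi].$$

It remains to prove $[\Psi-\overline\Psi]\le C\theta\sqrt{L/c}$, which yields $\theta\le C\tau\kappa$.

Suppose $L\le c^6D$. The terms of $\Psi$ are nonnegative, and at $B^*$ they vanish outside $J(B^*)$. Each term is $1$-Lipschitz in $\|B^\top x_j\|$. By Lemma 3,

$$[\Psi]\le\sum_{j\in J(B^*)}|(v_\theta-v_0)^\top x_j|\le C\theta\sqrt{L/c}.$$

Inequality (12) handles $[\overline\Psi]$.

Suppose $L>c^6D$. By (T3), in each group the functions (11), with $B(t)$ ranging over $\mathbb O(D,c)$, have subgraphs of VC dimension $O(cD)$. Apply Lemma 4(b) with $cD$ in place of $K$ and with $q=e^{-c}$. Uniformly over paths, the derivative of $\Psi-\overline\Psi$ is at most

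$$Cd^{-1/2}\sqrt{LcD}\,(e^{-c}+c^{-5})^{1/5}\le C\sqrt{L/c}.$$

Integrating proves the upper bound.

**Lower bound.** Let $y_j\in\mathbb R^d$ be the first $d$ coordinates of $x_j$. By symmetry, $G=\sum_jy_j\operatorname{sign}(B_0^\top x_j)^\top$. Its law is unchanged when the summands receive independent random signs.

Conditionally on the data, $\|G\|_F$ is a convex function of these signs, with second moment $\sum_j\|y_j\|^2$. Its Lipschitz constant is at most $\|[y_1\cdots y_L]\|\le C\sqrt{L/d}$, by Lemma 4(a). Put $\nu=\sum_j\mathbb E\|y_j\|^2$, so that $\nu\ge Ld/D\ge L/2$. Convex concentration, and Hoeffding's inequality for $\sum_j\|y_j\|^2$, give

$$\mathbb P\big(\,|\|G\|_F/\sqrt\nu-1|>t\,\big)\le Ce^{-t^2D/C},\qquad0<t<1.\tag{16}$$

Take $t=1/2$. Since $Nh\le2\mu$, we get $\|G\|_F/(Nh)\ge\tau\kappa\sqrt c/C$. For small $\kappa_0$, the remainder in Theorem 1 is at most half of this. This proves the lower bound.

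**Exact constant.** As $\kappa\to0$ and $D\to\infty$, Theorem 1 and (16) give $\|A^*\|_F^2=(1+o_{\mathbb P}(1))\,\nu/(Nh)^2$. Concentration of chi-square variables, with bounded negative moments, gives

$$\nu\sim\frac{Nd}{d+\tau^2c}+\frac{Md}D,\qquad h\sim\frac{\mathbb E\chi_c}c\cdot\frac{1-\tau^2}{\tau\sqrt{d+\tau^2c}}.$$

Substitution proves Corollary 1. ∎

## Appendix D. Proof of Proposition 1

Give the estimator the unnormalized vectors $T_jg_j$, which can only help. Let $\mathbb P_{\mathcal S}$ be their joint law in random order, and let $\mathbb P_0$ be the law of $L$ independent standard Gaussians.

Under the standard Gaussian law, the likelihood ratio of one inlier has second moment $1+a=(1-(1-\tau^2)^2)^{-c/2}$. By (3) and $\sigma\ge\sigma_0$, we have $a\le C'(1+\sigma^2)^{-2}$, with $C'$ depending only on $c$ and $\sigma_0$. For independent uniform $N$-subsets $I,I'$ of the indices,

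$$\mathbb E_0\Big(\frac{d\mathbb P_{\mathcal S}}{d\mathbb P_0}\Big)^2=\mathbb E(1+a)^{|I\cap I'|}\le\sum_k\binom Nk\Big(\frac{aN}L\Big)^k\le e^{aN^2/L}.$$

Hence $\mathrm{KL}(\mathbb P_{\mathcal S}\,\|\,\mathbb P_0)\le C'D/\kappa^2$.

Fix $c-1$ orthonormal normal vectors. Their orthogonal complement contains at least $e^{d/C}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value, as random selection shows. Use each of these as the last normal vector. The resulting projectors are $\sqrt3/2$-separated in spectral norm, so an estimate with $\sin\theta_c<1/3$ identifies the true one. By Fano's inequality, the average probability of failure is at least

$$1-\frac{C'D/\kappa^2+\log2}{d/C}.$$

This is at least $1/2$ when $D\ge C$ and $\kappa\ge\kappa_1$. ∎
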